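\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\title{A $p$-Spin Glass in the Loss Landscape of Overparametrized Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss functions of neural networks are often compared to spin glass Hamiltonians. This work proves such a correspondence in a region of the exact likelihood landscape of a Restricted Boltzmann Machine (RBM). The data are $K$ samples from a weakly coupled teacher RBM with $N$ visible spins, bounded mean fields and polynomially non-degenerate Fisher information, and $K$ is at least a large fixed power of $N$. The student has $M=O(N)$ more hidden units than the teacher, and all of its parameters are free. We consider the ``dilute'' region, in which the teacher's units are nearly recovered, while the surplus units are rarely active and have well-spread weights of squared norm of order $p$. For suitable polylogarithmic $p$ and a range of loss values, the typical number of critical points there, counted at inverse-polynomial resolution, is given by the complexity of $M$ independent spherical $p$-spin glasses. Their indices obey the Bray--Dean law unit by unit. In particular, for $K\le\exp(\log^{3/2}N)$ the loss has at least $(c\log K)^{NM/2}$ non-degenerate local minima which are not global. As an application, the assumptions are verified for data drawn from the bipartite Sherrington--Kirkpatrick model at sufficiently high temperature.
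\end{abstract}

\section{Introduction}
Much of the intuition about training neural networks comes from high-dimensional random landscapes. For a Gaussian field in many dimensions, the Hessian at a critical point is a random matrix shifted by the value of the field \cite{fyodorov}. Bray and Dean \cite{braydean} deduced that the index of a critical point is a function of its energy, and that local minima occur only below a threshold. Dauphin \textit{et al.}\ \cite{dauphin} observed this behavior numerically in neural networks. Choromanska \textit{et al.}\ \cite{choromanska} modeled the loss of a feed-forward network by a spherical $p$-spin glass, whose critical points have been counted in the mean \cite{abc} and, at low energy, in probability \cite{subag}. Their derivation uses independence assumptions which an actual network does not satisfy.

For genuine loss functions, the Kac--Rice formula gives expressions or upper bounds for the \emph{mean} number of critical points of supervised models with a bounded number of units \cite{mbb,ams,ms,mbb2}. It is also known that when the critical points of the population loss are non-degenerate, a moderate number of samples makes the empirical landscape as simple as the population one \cite{mei}.

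Much less is known for Restricted Boltzmann Machines (RBMs). An RBM carries two landscapes. The first is its energy as a function of the spins. Hartnett, Parker and Geist \cite{hpg} studied it through the bipartite Sherrington--Kirkpatrick (SK) model, whose free energy has since been determined rigorously \cite{cim,bm}. The second is its loss as a function of the weights. The authors of \cite{hpg} closed by asking for a spin glass description of the critical points of this loss. They expected the partition function to make the problem hard even for very simple data. The review \cite{decelle} also lists this landscape as an open problem, and the exact results we know of concern very small networks \cite{seigal,montufar}.

In this work we give such a description in a teacher--student setting. The teacher is a weakly coupled, non-degenerate RBM with $N$ visible spins. The student has $M=O(N)$ surplus hidden units and sees $K\ge N^C$ samples. The loss is the exact negative log-likelihood, with no constraint or regularizer. We identify a region of parameter space in which each surplus unit behaves as an independent spherical $p$-spin glass. The role played by depth in \cite{choromanska} is played here by the squared norm $p$ of the unit's weights. In this region we determine the loss, the test error and the index of every critical point, as well as the typical number of resolvable critical points up to a factor $e^{o(NM)}$. The count does not depend on the teacher. We do not classify critical points outside the region, so for the loss as a whole our counts are lower bounds. These bounds are already superexponential in the number of surplus parameters.

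The starting point is classical. A redundant component of a statistical model fits the sampling noise, and its gain in likelihood is governed by a Gaussian process of normalized scores. This goes back to Hartigan \cite{hartigan}, whose $\log\log K$ law for one-dimensional mixtures was proved in \cite{liushao}, and it was applied to neural networks in \cite{fukumizu}. Hidden units with very negative bias appear in \cite{leroux}, and our counting is a second moment argument in the spirit of \cite{subag}. Three further ingredients are needed. The data are discrete, so we replace the Kac--Rice formula by a volume count and a Gaussian comparison with small \emph{relative} error. The field is not isotropic, so its Hessian and its short-distance correlations must be derived from properties of the teacher. Lastly, the partition function must be controlled with an extensive number of surplus units.

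The paper is organized as follows. In Sec.~\ref{sec:model} we define the model and state the results. In Sec.~\ref{sec:single} we analyze the random field seen by one surplus unit, and in Sec.~\ref{sec:many} we pass to the full loss. In Sec.~\ref{sec:SK} we verify the assumptions for the high-temperature bipartite SK model. Open problems are collected in Sec.~\ref{sec:conclusion}.

\section{The Overparametrized Restricted Boltzmann Machine\label{sec:model}}
The teacher is an RBM with visible spins $x\in\{-1,1\}^N$ and hidden spins $h\in\{-1,1\}^{M_0}$,
\begin{equation}
\pi(x,h)\propto\exp\big(x^TWh+b^{(v)}\!\cdot x+b^{(h)}\!\cdot h\big)\,.
\end{equation}
We write $\av{\cdot}$ for averages under $\pi$. For parameters $\vartheta=(W,b^{(v)},b^{(h)})$, with $W_l$ the $l$-th column of $W$, put
\begin{equation}
E_\vartheta(x)=b^{(v)}\!\cdot x+\sum_{l=1}^{M_0}\log\cosh\big(b^{(h)}_l+W_l\cdot x\big)\,.
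\end{equation}
If $\vartheta_*$ denotes the teacher's parameters, then $\pi(x)\propto e^{E_{\vartheta_*}(x)}$. The score is $S=\nabla_\vartheta E_\vartheta|_{\vartheta_*}$ and the Fisher information is $\cI=\Cov(S)$. Given $A\ge1$, we call the teacher \emph{$A$-regular} if
\begin{equation}\label{eq:regular}
M_0\le AN\,,\qquad \|W\|\le\tfrac14\,,\qquad \max_i\big|b^{(v)}_i+(W\av{h})_i\big|\le A\,,\qquad \cI\succeq N^{-A}I\,,
\end{equation}
where $\|\cdot\|$ is the operator norm. Independent pixels with bounded biases ($M_0=0$) are the simplest example. Sec.~\ref{sec:SK} gives examples with $M_0$ proportional to $N$.

The student has parameters $\theta=(\vartheta,(\gamma_j,w_j)_{j\le M})$ and visible distribution
\begin{equation}
q_\theta(x)\propto e^{E_\vartheta(x)}\prod_{j=1}^M\big(1+e^{\gamma_j+w_j\cdot x}\big)\,.
\end{equation}
This is the general RBM with $M_0+M$ hidden units.\footnote{The $M$ surplus units are written in the $\{0,1\}$ convention. Since $1+e^y=2e^{y/2}\cosh(y/2)$, passing to $\pm1$ spins is an invertible linear change of parameters, which preserves critical points and their indices.} Given independent samples $x_1,\dots,x_K$ from $\pi$, the loss is
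\begin{equation}
L(\theta)=-\frac1K\sum_{k=1}^K\log q_\theta(x_k)\,,
\end{equation}
and $L_*$ is the same expression with $\pi$ in place of $q_\theta$. The index of a critical point is the number of negative eigenvalues of the Hessian of $L$.

\subsection{Dilute Critical Points}
The odds that surplus unit $j$ is active on the input $x$ are $e^{\gamma_j+w_j\cdot x}$. We define its \emph{level} $u_j>0$ by
\begin{equation}
Nu_j^2=K\,\av{e^{2(\gamma_j+w_j\cdot x)}}\,.
\end{equation}
Let $\chi_0=\Cov(x)$, choose a scale $p$, and set
\begin{equation}
\hat w=(\chi_0/p)^{1/2}w\,,\qquad \Omega=\big\{w:\ \tfrac12\le|\hat w|^2\le1,\ \|w\|_\infty\le N^{-1/4}\big\}\,.
\end{equation}
Fix $\delta\in(0,\frac12)$. We call $\theta$ \emph{dilute} if
\begin{itemize}
\item[(D1)] $|\vartheta-\vartheta_*|\le K^{-0.49}$;
\item[(D2)] $e^{\gamma_j+w_j\cdot x_k}\le K^{-0.49}$ for all $j$ and $k$;
\item[(D3)] all $w_j$ lie in $\Omega$, $\hat w_j\cdot\hat w_{j'}\le\frac14$ for $j\ne j'$, and $\|(\hat w_1,\dots,\hat w_M)\|\le2+\sqrt A$;
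\item[(D4)] $\delta\le u_j\le u_{\max}:=\sqrt{(1-\delta)\log p}$ for all $j$.
\end{itemize}
A \emph{window} is an interval $I_t=[t,t+1/\log N]\subset[\delta,u_{\max}]$. Given a resolution exponent $a$, let $\mathcal N(t_1,\dots,t_M)$ be the largest size of a set of dilute critical points of $L$ with $u_j\in I_{t_j}$ for all $j$, any two of which satisfy $\max_j|w_j-w_j'|\ge N^{-a}$. These are critical points with respect to all parameters; (D1)--(D4) only select which ones are counted.

\subsection{Complexity and Index}
Let $\rho$ be the semicircle law on $[-2,2]$, and define
\begin{equation}
\iota(u)=\rho\big((u,\infty)\big)\,,\quad \Phi(u)=\int\log|u-\lambda|\,\rho(\mathrm d\lambda)\,,\quad \Sigma_p(u)=\frac{1+\log p}{2}-\frac{u^2}{2}+\Phi(u)\,.
\end{equation}
The function $\iota$ is the Bray--Dean index curve. The complexity of the spherical $p$-spin glass at energy density $-u$ is $\frac12+\frac12\log(p-1)-\frac12u^2+\Phi\big(u\sqrt{p/(p-1)}\big)$ \cite{abc}, which equals $\Sigma_p(u)+O(1/p)$.

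\begin{theorem}\label{thm:main}
For every $A\ge1$ and $\delta\in(0,\frac12)$ there are constants $a,\Lambda\ge1$ with the following property. Suppose that the teacher is $A$-regular, that $1\le M\le AN$, and that
\begin{equation}\label{eq:range}
\Lambda\log N\le p\le\log^{3/2}N\,,\qquad \Lambda p\le\log K\le N\,.
\end{equation}
Let $I_{t_1},\dots,I_{t_M}$ be deterministic windows. Then the following hold with probability tending to one as $N\to\infty$.
\begin{itemize}
\item[(a)] Every dilute critical point $\theta$ satisfies
\begin{align}
2K\big(L_*-L(\theta)\big)&=Q+N\sum_ju_j^2+o(1)\,,\\
2K\,D_{\rm KL}(\pi\,\|\,q_\theta)&=Q+N\sum_ju_j^2+o(1)\,,\\
\operatorname{index}(\theta)&=N\sum_j\iota(u_j)+o(NM)\,.
\end{align}
Here $Q\ge0$ does not depend on $\theta$, and its mean is the number of teacher parameters. If $\theta$ is a local minimum, then $\min_ju_j\ge2-o(1)$.
\item[(b)] The number of dilute critical points satisfies
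\begin{equation}
\log\mathcal N(t_1,\dots,t_M)=N\sum_{j=1}^M\Sigma_p(t_j)+o(NM)\,.
\end{equation}
\item[(c)] Part (b) still holds if only non-degenerate critical points are counted. If all $t_j\ge2+\delta$, it holds if only non-degenerate local minima are counted.
\end{itemize}
\end{theorem}

Relabeling the surplus units accounts only for a factor $M!=e^{o(NM)}$. By (a), the loss of a dilute critical point is determined by $\bar u^2=M^{-1}\sum_ju_j^2$. The function $y\mapsto\iota(\sqrt y)$ is convex, so the index is at least $NM\iota(\bar u)-o(NM)$, with equality when all levels lie in one window. The Bray--Dean curve is therefore the exact lower envelope of index against loss in the dilute region. Part (a) also shows that a deeper dilute minimum loses in test error what it gains in training error.

\begin{corollary}\label{cor:minima}
Let the teacher be $A$-regular, $1\le M\le AN$, and $N^{\Lambda^2}\le K\le\exp(\log^{3/2}N)$. With probability tending to one, $L$ has at least $(c\log K)^{NM/2}$ non-degenerate local minima $\theta$ with
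\begin{equation}
L(\theta)-\inf L\ \ge\ (1-2\delta)\,\frac{NM}{2K}\,\log\log K\,,
\end{equation}
where $c>0$ depends only on $A$ and $\delta$.
\end{corollary}
\begin{proof}
Take $p=\Lambda^{-1}\log K$. The choice $t_j=2+\delta$ gives the stated number of minima, each with $2K(L_*-L)=Q+O(NM)$. The choice $t_j=u_{\max}-1/\log N$ gives a point with $2K(L_*-L)=Q+NM\big((1-\delta)\log\log K+O(1)\big)$.
\end{proof}
This gap is small in absolute terms, but it diverges in units of $NM/2K$, the usual gain from fitting $NM$ extra parameters.

We use the following conventions. The constants $C,c>0$ depend only on $A$ and $\delta$. We put
\begin{equation}
r=N^{-a}\,,\qquad\varepsilon=r^2\,,\qquad\eta=r^3\,.
\end{equation}
The exponent $a$ is chosen large in terms of the constants $C$, and $\Lambda$ is chosen last. A quantity is \emph{negligible} if it is $O(N^{-s})$, where $s$ can be made arbitrarily large by increasing $\Lambda$. By Eq.~\ref{eq:range}, $e^{-cp}$ and $K^{-c}$ are negligible, $N^Ce^{Cp}\le K^{0.001}$, and $e^{C\sqrt p}=N^{o(1)}$. The volume of a set $E$ is $|E|$, and $B_\varepsilon$ is the ball of radius $\varepsilon$ in $\mathbb R^N$.

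\section{Single-Unit Analysis\label{sec:single}}
In this section we study the random field whose critical points attract a surplus unit. Every statement remains valid, with the same proof, if the inequalities defining $\Omega$ and the windows are relaxed or tightened by $1/N$.

\subsection{The Tilted Teacher}
Let $\psi(v)=\log\av{e^{v\cdot x}}$. Let $\av{\cdot}_v$ be the average under the measure proportional to $e^{v\cdot x}\pi(x,h)$, and let $m_v$ and $\chi_v$ be the mean and covariance of $x$ under it. Given $h$, the visible spins are independent with fields $\phi_i=b_i^{(v)}+v_i+(Wh)_i$.

We use Theorem 1 of Eldan, Koehler and Zeitouni \cite{ekz}. It states that an Ising measure proportional to $\exp(\frac12\sigma^TJ\sigma+b\cdot\sigma)$, with $0\preceq J\prec I$ and arbitrary $b$, satisfies $(1-\|J\|)\Var F\le\sum_i\E\Var(F\,|\,\sigma_k,\,k\ne i)$ for every $F$. After adding $I/4$ to the teacher's coupling matrix we have $0\preceq J\preceq I/2$. Hence, under any external field on $(x,h)$,
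\begin{equation}\label{eq:poincare}
\Var F\le2\sum_i\E(\partial_iF)^2\,,\qquad \Cov\big((x,h)\big)\preceq2I\,,
\end{equation}
where $\partial_iF$ is half the difference between the values of $F$ at $\sigma_i=\pm1$. In particular, linear functions of $(x,h)$ are sub-Gaussian, and $0\le\psi(v)-v\cdot m_0\le|v|^2$.

\begin{lemma}\label{lem:tilt}
We have $cI\preceq\chi_0\preceq2I$. For $|v|\le C\sqrt p$:
\begin{itemize}
\item[(i)] There is a set $J_v$ containing all but $O(p)$ sites such that $\av{|\phi_i|}_v\le C$ for $i\in J_v$. Moreover $\chi_v\succeq\operatorname{diag}(d_i)$, with $d_i\ge c$ on $J_v$ and $d_i\ge e^{-C\sqrt p}$ everywhere.
\item[(ii)] With $z=\chi_v^{-1/2}(x-m_v)$, every symmetric $B$ satisfies $\Var_v(z^TBz)\le\kappa\|B\|_F^2$, where $\kappa=e^{C\sqrt p}=N^{o(1)}$.
\item[(iii)] $\log\det\chi_v=\log\det\chi_0+o(N)$.
\end{itemize}
\end{lemma}
\begin{proof}
By Eq.~\ref{eq:poincare}, $\Var_v\phi_i\le1$ and the vector $\av{\phi}_v-\av{\phi}_0$ has norm at most $2|v|$. Let $J_v$ be the set where its entries are at most $1$ in modulus; $J_0$ contains every site. The law of total variance gives $\chi_v\succeq\operatorname{diag}\av{\cosh^{-2}\phi_i}_v$, and $\av{\cosh^{-2}\phi_i}_v\ge e^{-2\av{|\phi_i|}_v}$ by Jensen's inequality. This proves (i) and the bound on $\chi_0$.

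For $y=x-m_v$ and $F=y^TBy$ we have $\partial_iF=2\sum_{k\ne i}B_{ik}y_k-2B_{ii}(m_v)_i$. Eq.~\ref{eq:poincare} gives $\Var_vF\le16\|B\|_F^2$, and (ii) follows from (i). Finally,
\[
\Big|\frac{\mathrm d}{\mathrm ds}\log\det\chi_{sv}\Big|=\big|\Cov_{sv}(|z|^2,v\cdot x)\big|\le\sqrt{2\kappa N}\,|v|=o(N)\,.\qedhere
\]
\end{proof}

Thus $|w|^2$ is comparable to $p$ on $\Omega$. Define the normalized feature
\begin{equation}
f_w(x)=e^{w\cdot x-\psi(2w)/2}\,,\qquad\text{so that}\qquad\av{f_w^2F}=\av{F}_{2w}\,.
\end{equation}
Its derivatives in $w$ of order at most four are bounded by $N^Cf_w$. The bounds on $\psi$ give, for $n_j\ge0$,
\begin{equation}\label{eq:moments}
\Big\langle\prod_jf_{w_j}^{n_j}\Big\rangle\le\exp\Big(\Big|\sum_jn_jw_j\Big|^2\Big)\,.
\end{equation}
Let $w,w'\in\Omega\cup\{0\}$, $\Delta=w'-w$ and $d=|\Delta|$. By Lemma~\ref{lem:tilt}(i),
\[
-2\log\av{f_wf_{w'}}=\int_{-1}^1(1-|s|)\,\Delta^T\chi_{w+w'+s\Delta}\Delta\,\mathrm ds\ge cd^2-O(p)\|\Delta\|_\infty^2=cd^2-o(1)\,.
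\]
Also $\av{f_wf_{w'}F}=\av{f_wf_{w'}}\av{F}_{w+w'}$, and $m_{w+w'}$ is within $2d$ of $m_{2w}$ and $m_{2w'}$. Since $\nabla f_w=(x-m_{2w})f_w$, we obtain
\begin{equation}\label{eq:decay}
\big|\av{(\alpha f_w+v\cdot\nabla f_w)(\alpha'f_{w'}+v'\cdot\nabla f_{w'})}\big|\le Ce^{-cd^2}(|\alpha|+|v|)(|\alpha'|+|v'|)\,.
\end{equation}
Taking $w'=0$ shows that $\av{f_w}$ is negligible on $\Omega$.

\subsection{Comparison with a Gaussian Field}
Eq.~\ref{eq:moments} with exponent $5000$ gives
\begin{equation}\label{eq:tail}
\pi\big(f_w>K^{0.004}\big)\le K^{-19}\,.
\end{equation}
Fix a smooth $\Theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
\begin{equation}
g_w=f_w\,\Theta(\log f_w-0.02\log K)\,,\qquad\mathbb GF=\frac1{\sqrt K}\sum_k\big(F(x_k)-\av F\big)\,,\qquad X(w)=\mathbb Gg_w\,.
\end{equation}
The function $g_w$ and its first four derivatives are bounded by $N^CK^{0.02}$ and have variance at most $N^C$. By Eqs.~\ref{eq:moments} and \ref{eq:tail}, $f_w-g_w$ and its first two derivatives have $L^2(\pi)$ norm at most $K^{-4}$. Bernstein's inequality on a net of mesh $1/K$, which has $e^{O(N^2)}$ points, shows that with high probability
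\begin{equation}\label{eq:derivs}
\sup_{|w|\le C\sqrt p}\|\nabla^nX(w)\|\le N^C\,,\qquad n=0,1,2,3\,.
\end{equation}
We work with the normalized derivatives
\begin{equation}
\zeta(w)=\chi_{2w}^{-1/2}\nabla X(w)\,,\qquad H(w)=\chi_{2w}^{-1/2}\nabla^2X(w)\chi_{2w}^{-1/2}\,,\qquad G(w)=H(w)+X(w)I\,,
\end{equation}
and call $(X,\zeta,G)$ the \emph{jet} at $w$. The events we need are exponentially unlikely, so we use a multiplicative form of Lindeberg's argument.

\begin{lemma}\label{lem:lindeberg}
Let $\xi_1,\dots,\xi_K$ be iid centered vectors in $\mathbb R^n$ with $|\xi_k|\le B$. Let $Z=K^{-1/2}\sum_k\xi_k$, and let $Z'$ be a centered Gaussian vector with the same covariance. Suppose that $T\ge1$ and $\omega:=(nTB/\eta)^3K^{-1/2}\le1$. Then every Borel set $E$, with $\eta$-neighborhood $E^\eta$, satisfies
\[
\Prob(Z\in E)\le e^{C\omega}\big(\Prob(Z'\in E^\eta)+e^{-T}\big)\,,
\]
and the same holds with $Z$ and $Z'$ interchanged.
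\end{lemma}
\begin{proof}
Convolve the indicator of the complement of $E^{\eta/2}$ with a smooth product kernel supported on a cube of side $\eta/(2\sqrt n)$. The result $R$ takes values in $[0,1]$, vanishes on $E$, equals $1$ off $E^\eta$, and has directional derivatives of order $i\le3$ bounded by $(Cn/\eta)^i$. Put $F=e^{-TR}$ and $\ell=nT/\eta$. Then $F(y+y')\le e^{C\ell|y'|}F(y)$, and the third directional derivatives of $F$ are at most $C\ell^3F$.

Replace the summands by Gaussian ones, one at a time. At a given step, let $Y$ be the normalized sum of the other terms. The expectations of $F$ before and after the step have the same second-order Taylor expansion about $Y$. Both remainders are at most $C(\ell B/\sqrt K)^3\,\E F(Y)$, and both expectations are at least $c\,\E F(Y)$. Their ratio is therefore $e^{O(\omega/K)}$. Multiply over the $K$ steps and use $1_E\le F\le1_{E^\eta}+e^{-T}$.
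\end{proof}

Let $\mathcal W$ be the centered Gaussian process on $L^2(\pi)$ with $\E\,\mathcal W(F)\mathcal W(F')=\av{FF'}$, and let $\hat X(w)=\mathcal W(f_w)$. With $z=\chi_{2w}^{-1/2}(x-m_{2w})$, the identity $\nabla^2\log f_w=-2\chi_{2w}$ shows that its jet is
\begin{equation}
\hat X=\mathcal W(f_w)\,,\qquad\hat\zeta=\mathcal W(zf_w)\,,\qquad\hat G=\mathcal W\big((zz^T-I)f_w\big)\,.
\end{equation}
Thus $(\hat X,\hat\zeta)$ is standard Gaussian in $\mathbb R^{N+1}$, and $\hat X$ is independent of $(\hat\zeta,\hat G)$. By Lemma~\ref{lem:tilt}(ii), the covariance matrix of the entries of $\hat G$ has norm at most $\kappa$.

Apply Lemma~\ref{lem:lindeberg} with $T=N^3$ to the jets at $O(N)$ points of $\Omega$. Then $\omega$ is negligible. The comparison field $\mathcal W(g_w-\av{g_w})$ has jets which differ from those of $\hat X$ by a Gaussian vector of negligible variance. Therefore
\begin{equation}\label{eq:transfer}
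\Prob(\text{jets of }X\in E)\le(1+\text{negligible})\,\Prob(\text{jets of }\hat X\in E^{2\eta})+3e^{-N^3}\,,
\end{equation}
and likewise with $X$ and $\hat X$ interchanged.

\subsection{The Hessian}
\begin{lemma}\label{lem:hessian}
Uniformly in $w\in\Omega$, $\E\|\hat G(w)\|\le(2+o(1))\sqrt N$. With high probability, the following holds simultaneously for all $w\in\Omega$. If $u=X(w)/\sqrt N$ and $\lambda_i$ are the eigenvalues of $H(w)$, then
\begin{align}
\#\{i:\lambda_i>y\}&=N\iota(u)+o(N)\qquad\text{for }|y|\le1\,,\label{eq:count}\\
\prod_i\max(|\lambda_i|,N^{-8})&=N^{N/2}e^{N\Phi(u)+o(N)}\,.\label{eq:det}
\end{align}
\end{lemma}
\begin{proof}
For symmetric $B$,
\begin{equation}\label{eq:selfenergy}
\E[\hat GB\hat G]=\av{(z^TBz)\,zz^T}_{2w}-B=(\tr B)I+\mathcal E(B)\,,\qquad\|\mathcal E(B)\|_F\le(\kappa+1)\|B\|_F\,,
\end{equation}
by Lemma~\ref{lem:tilt}(ii). Theorem 1.2 and Eq.~(1.10) of Bandeira, Boedihardjo and van Handel \cite{bbvh} state that a centered Gaussian symmetric matrix satisfies $\E\|\hat G\|\le2\sigma+C(v\sigma)^{1/2}\log^{3/4}N$. Here $\sigma^2=\|\E\hat G^2\|$, and $v^2$ is the norm of the covariance matrix of the entries. We have $\sigma^2\le N+(\kappa+1)\sqrt N$ and $v^2\le\kappa$, which gives the first claim.

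Let $m(\lambda)=N^{-1}\tr(\hat G/\sqrt N-\lambda)^{-1}$ for $0<\operatorname{Im}\lambda\le1$. The Gaussian Poincar\'e inequality, Gaussian integration by parts and Eq.~\ref{eq:selfenergy} give
\[
\Var m\le\frac{C\kappa}{N^2(\operatorname{Im}\lambda)^4}\,,\qquad\big|(\E m)^2+\lambda\,\E m+1\big|\le\frac{C\kappa}{N(\operatorname{Im}\lambda)^4}\,.
\]
This is the semicircle equation with a polynomially small error. By its standard stability and Bai's inequality \cite[Appendix B]{bs}, the expected Kolmogorov distance between the spectral measure of $\hat G/\sqrt N$ and $\rho$ is $O(N^{-c})$. The expected second moment of the spectral measure is bounded, so the same is true of the Wasserstein distance $W_1$, with a smaller $c$.

By the Hoffman--Wielandt inequality, $W_1$ is $N^{-1}$-Lipschitz in $\hat G$ for the Frobenius norm. Gaussian concentration gives $\Prob(W_1>N^{-c_0})\le e^{-N^{3/2}}$ for a small $c_0>0$. Now use Eq.~\ref{eq:transfer} on a net of mesh $N^{-C}$, which has $e^{O(N\log N)}$ points, and then Eq.~\ref{eq:derivs}. With high probability, the spectral measure of $G(w)/\sqrt N$ is within $3N^{-c_0}$ of $\rho$ in $W_1$ for every $w\in\Omega$.

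Its Kolmogorov distance is then $O(s)$, where $s=N^{-c_0/2}$, and this gives Eq.~\ref{eq:count}. The function $\log\max(|\lambda-u|,s)$ is $s^{-1}$-Lipschitz. Only $O(Ns)$ eigenvalues lie within $s$ of $u$, and each contributes $O(\log N)$ to the logarithm of the product. This gives Eq.~\ref{eq:det}.
\end{proof}

\subsection{The Near-Critical Set}
For a window $I_t$, define
\begin{equation}
\cA_t=\big\{w\in\Omega:\ X(w)\in\sqrt N I_t,\ |\zeta(w)|\le\varepsilon\big\}\,.
\end{equation}
For the Gaussian field, the probability $P_t$ of this event does not depend on $w$, and $P_t=(2\pi)^{-N/2}|B_\varepsilon|e^{-Nt^2/2+o(N)}$. Moving the boundaries of the event by $O(\eta)$ changes $P_t$ by a factor $1+O(N^2r)$. The set $\Omega$ fills all but a fraction $e^{-N^c}$ of the ellipsoid $|\hat w|\le1$. Hence Stirling's formula gives
\begin{equation}\label{eq:volume}
V_t:=|\Omega|P_t=\nu_t\,e^{N\Sigma_p(t)+o(N)}\,,\qquad\nu_t:=|B_\varepsilon|(\det\chi_0)^{-1/2}N^{-N/2}e^{-N\Phi(t)}\,.
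\end{equation}
We will see that $\nu_t$ is the volume contributed by one critical point. Call $w,w'\in\Omega$ \emph{apart} if $\hat w\cdot\hat w'\le\frac18$. This implies $|w-w'|^2\ge3p/8$.

\begin{lemma}\label{lem:second}
(i) If $w_1,\dots,w_n\in\Omega$ are pairwise apart and $1\le n\le AN$, then
\[
\Prob(w_j\in\cA_{t_j}\text{ for all }j)=\big(1+O(N^{-10})\big)\prod_jP_{t_j}\,.
\]
(ii) The expected volume of the pairs in $\cA_t\times\cA_{t'}$ which are not apart is at most $e^{-cN}V_tV_{t'}$.
\end{lemma}
\begin{proof}
We have $\prod_jP_{t_j}\ge e^{-O(N^2\log N)}$, so by Eq.~\ref{eq:transfer} it suffices to treat the Gaussian field. For (i), Eq.~\ref{eq:decay} shows that the joint covariance of the vectors $(\hat X,\hat\zeta)(w_j)$ differs negligibly from the identity. On the event in question these vectors have norm at most $N$. So their joint density is the standard one, up to a negligible relative error.

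For (ii), put $\Delta=w'-w$ and $d=|\Delta|$, and let $d_0$ be a large constant.

\emph{Pairs with $d\ge d_0$.} Keep only the gradient coordinates in $J=J_{2w}\cap J_{2w'}$, and normalize them by their own covariance, which lies between $cI$ and $2I$. The normalized vectors still have norm at most $\varepsilon$ on the event. Discarding $O(p)$ coordinates costs a factor $e^{o(N)}$. We are left with two standard Gaussian vectors in $\mathbb R^{|J|+1}$ whose cross-covariance has norm at most $\varrho=Ce^{-cd^2}$, by Eq.~\ref{eq:decay}. Their squared norms are at most $N\log p$ on the event. Comparing densities bounds the joint probability by
\[
P_tP_{t'}\exp\big(C\varrho N\log p+o(N)\big)\,.
\]
For $d\ge p^{1/4}$ the exponential is $e^{o(N)}$, and the pairs which are not apart form a fraction at most $e^{-cN}$ of $\Omega^2$. For $d_0\le d\le p^{1/4}$ it is at most $p^{N/8}$ if $d_0$ is large, and these pairs form a fraction at most $(Cp^{-1/4})^N$. Both contributions are of the required size.

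\emph{Pairs with $d\le d_0$.} Let $J=J_{2w}$. We claim that, conditionally on $(\hat X,\hat\zeta)(w)$, the covariance of $(\nabla\hat X(w'))_J$ has at least $n=|J|-C_1$ eigenvalues greater than or equal to $c|\Delta_J|^2$, where $C_1\ge1$ is a constant integer. Granting this, the conditional probability that $|\hat\zeta(w')|\le\varepsilon$ is at most $\big(C\varepsilon/(\sqrt N|\Delta_J|)\big)^n$. Since $N-O(p)\le n<|J|$, its integral over $|\Delta|\le d_0$ is at most $(C\varepsilon/N)^N$. On the other hand, $t'\le u_{\max}$ gives $V_{t'}\ge(c\varepsilon/N)^Np^{\delta N/2}$. As $p\to\infty$, this proves (ii).

To prove the claim, let $v$ be supported on $J$. The conditional variance of $v\cdot\nabla\hat X(w')$ is
\begin{equation}\label{eq:condvar}
\inf_{\ell\ \mathrm{affine}}\av{(F-\ell(x))^2}_{2w}\,,\qquad F=v\cdot(x-m_{2w'})\,f_{w'}/f_w\,.
\end{equation}
Work under $\av{\cdot}_{2w}$ and condition on $h$. The variables $e_i=(x_i-\tanh\phi_i)\cosh\phi_i$ are then independent, with mean zero and unit variance. For $i\in J$ put
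\[
\beta_i=\big(\tanh(\phi_i+\Delta_i)-\tanh\phi_i\big)\cosh\phi_i\,,\qquad D=\operatorname{diag}(\partial\beta_i/\partial\Delta_i)\,,\qquad Z=\av{f_{w'}/f_w\,|\,h}_{2w}\,.
\]
For $i\ne k$ we have $\av{e_ie_ke^{\Delta\cdot x}|h}_{2w}=\beta_i\beta_k\av{e^{\Delta\cdot x}|h}_{2w}$. Differentiating in $\Delta$ along $v$ gives
\[
\av{e_ie_kF\,|\,h}_{2w}=Z(y_i\beta_k+y_k\beta_i)\,,\qquad y=Dv+\alpha\beta\,,
\]
for a scalar $\alpha$. The products $e_ie_k$ are orthonormal and orthogonal to affine functions. By Bessel's inequality, Eq.~\ref{eq:condvar} is at least $\av{Z^2\min_\alpha\mathcal Q(Dv+\alpha\beta)}_{2w}$, where
\[
\mathcal Q(y)=\sum_{i<k}(y_i\beta_k+y_k\beta_i)^2=|y|^2|\beta|^2+(y\cdot\beta)^2-2\sum_iy_i^2\beta_i^2\,.
\]
At most three indices have $\beta_i^2>|\beta|^2/4$, so all but three eigenvalues of $\mathcal Q$ are at least $|\beta|^2/2$. Minimizing over $\alpha$ subtracts a form of rank at most one and leaves a nonnegative form. Hence there is an orthogonal projection $\Pi$ of rank at most four, depending on $h$ but not on $v$, such that Eq.~\ref{eq:condvar} is at least
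\[
\tfrac12\big\langle Z^2|\beta|^2\big(|Dv|^2-|\Pi Dv|^2\big)\big\rangle_{2w}\,.
\]
By Jensen's inequality, $Z\ge\exp\big(\Delta\cdot(\av{x|h}_{2w}-m_{2w})-2d^2\big)$. The first term in the exponent is centered, with variance at most $2d_0^2$. For each $i\in J$ we have $|\phi_i|\le C$ with probability at least $0.99$, and then $|\beta_i|\ge c|\Delta_i|$ and $D_{ii}\ge c$. Chebyshev's and Markov's inequalities show that the event $\mathcal H=\{Z\ge c,\ |\beta|^2\ge c|\Delta_J|^2\}$ has probability at least $0.9$. So the conditional covariance dominates
\[
c|\Delta_J|^2\big(\av{1_{\mathcal H}D^2}_{2w}-\av{1_{\mathcal H}D\Pi D}_{2w}\big)\,.
\]
The first matrix is at least $cI$. The second is nonnegative with bounded trace, because $\|D\|\le e^{2d_0}$. The claim follows.
\end{proof}

Call $w\in\cA_t$ \emph{good} if all eigenvalues of $H(w)$ have modulus at least $N^{-8}$, if $H(w)$ is negative definite in case $t\ge2+\delta$, and if $f_w(x_k)\le K^{0.004}$ for all $k$. Call $(w_1,\dots,w_M)\in\prod_j\cA_{t_j}$ \emph{admissible} if the $w_j$ are good and pairwise apart, and $\|(\hat w_1,\dots,\hat w_M)\|\le\frac32+\sqrt A$.

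\begin{proposition}\label{prop:volume}
With high probability, $|\cA_{t_j}|\le2V_{t_j}$ for all $j$, and the admissible tuples have volume at least $\frac12\prod_jV_{t_j}$.
\end{proposition}
\begin{proof}
We first show that $\Prob(w\in\cA_t,\ w\text{ not good})\le N^{-6}P_t$. For the two spectral conditions, Eq.~\ref{eq:transfer} lets us use the Gaussian field.

The variable $\hat X$ is independent of $(\hat\zeta,\hat G)$. Conditioned to lie in $\sqrt NI_t$, it has density at most $C\sqrt{N\log p}$. So it falls within $2N^{-8}$ of an eigenvalue of $\hat G$ with conditional probability $o(N^{-6})$.

Next, write $\hat G=\hat G_0+\E[\hat G|\hat\zeta]$. The second term has norm at most $\sqrt\kappa\,|\hat\zeta|$. The first is independent of $(\hat X,\hat\zeta)$, and $\E\|\hat G_0\|\le\E\|\hat G\|$ by Jensen's inequality. By Lemma~\ref{lem:hessian} and Gaussian concentration, $\|\hat G_0\|\le(2+\delta/2)\sqrt N$ except with probability $e^{-cN/\kappa}$.

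Lastly, resampling $x_k$ moves the jet of $X$ by less than $\eta$. By Eq.~\ref{eq:tail}, $\Prob(w\in\cA_t,\ f_w(x_k)>K^{0.004})\le2K^{-19}P_t$, and we sum over $k$.

Lemma~\ref{lem:second} gives $\E|\cA_t|=(1+O(N^{-10}))V_t$ and $\Var|\cA_t|=O(N^{-10})V_t^2$. By Chebyshev's and Markov's inequalities, both $\cA_t$ and its good part have volume $(1+O(N^{-2}))V_t$, except with probability $O(N^{-4})$. With high probability this holds for all $M$ windows, so the tuples of good points have volume $(1+o(1))\prod_jV_{t_j}$. By Lemma~\ref{lem:second}(ii), those containing a pair which is not apart have volume $o(\prod_jV_{t_j})$ with high probability.

It remains to impose the norm condition. By the standard bound for Gaussian matrices, $M$ independent uniform points of the unit ball form a matrix of norm at most $1+\sqrt A+o(1)$ with high probability. The same therefore holds for the vectors $\hat w_j$ when the $w_j$ are uniform in $\Omega$. By Lemma~\ref{lem:second}(i), the pairwise apart tuples in $\prod_j\cA_{t_j}$ which violate the norm condition have expected volume $o(\prod_jV_{t_j})$.
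\end{proof}

\section{Many-Unit Analysis\label{sec:many}}
In this section we show that the surplus units decouple, and we complete the proof of Theorem~\ref{thm:main}.

\subsection{Expansion of the Loss}
Change variables to $\tau=\sqrt K(\vartheta-\vartheta_*)$, $s_j=\sqrt Nu_j$ and $w_j$. This is a diffeomorphism onto its image, so it preserves critical points and their indices. We have $e^{\gamma_j+w_j\cdot x}=s_jf_{w_j}(x)/\sqrt K$, and
\begin{equation}
K(L_*-L)=\sum_kU(x_k)-K\log\av{e^U}\,,\qquad U=E_\vartheta-E_{\vartheta_*}+\sum_j\log\Big(1+\frac{s_jf_{w_j}}{\sqrt K}\Big)\,.
\end{equation}
Let $\tilde U$ be defined as $U$, with $g$ in place of $f$, and put $\cL=\sum_k\tilde U(x_k)-K\log\av{e^U}$. Then $\cL=K(L_*-L)$ near any point at which all $f_{w_j}(x_k)\le K^{0.01}$. By (D2) and (D4), this includes every dilute point. Put $Y=\mathbb GS$ and $Q=Y^T\cI^{-1}Y$. The mean of $Q$ is the dimension of $\vartheta$, and $|Y|\le N^C$ with high probability.

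\begin{lemma}\label{lem:expansion}
With high probability, throughout the set where $|\tau|\le K^{0.01}$, $1\le s_j\le N$ and (D3) holds,
\begin{align}
\cL&=\tau\cdot Y-\tfrac12\tau^T\cI\tau+\sum_j\Big(s_jX(w_j)-\tfrac12s_j^2\Big)+R\,,\label{eq:expansion}\\
K\,D_{\rm KL}(\pi\,\|\,q_\theta)&=\tfrac12\tau^T\cI\tau+\tfrac12\sum_js_j^2+R'\,.\label{eq:KL}
\end{align}
Here $R'$, $R$ and the first two derivatives of $R$ are at most $1+|\tau|$ times a negligible quantity.
\end{lemma}
\begin{proof}
Write $\tilde U=U_1/\sqrt K+U_2/K$, with $U_1=\tau\cdot S+\sum_js_jg_{w_j}$. By Taylor's theorem, $U_1$, $U_2$ and their first three derivatives are bounded by $K^{0.05}$ for all $x$. We have
\[
\cL=\mathbb GU_1+\frac{\mathbb GU_2}{\sqrt K}+K\big(\av{\tilde U}-\log\av{e^{\tilde U}}\big)+K\big(\log\av{e^{\tilde U}}-\log\av{e^U}\big)\,.
\]
We estimate each term together with two derivatives. The first equals $\tau\cdot Y+\sum_js_jX(w_j)$. For the second, apply Hoeffding's inequality on a net of mesh $1/K$, which has $e^{O(N^3)}$ points. With high probability this bounds $\mathbb GU_2$ uniformly by $K^{0.06}$, so the term is negligible.

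The third term is $-\frac12\Var U_1+O(K^{-0.3})$, by expanding the exponential and the logarithm. Replacing $g$ by $f$ in this variance costs a negligible amount. We have $\av{f_{w_j}^2}=1$, while $\av{f_{w_j}}$ and $\av{f_{w_j}f_{w_{j'}}}$ for $j\ne j'$ are negligible by Eq.~\ref{eq:decay} and (D3). Since $|S|\le N^C$, and derivatives of $f_w$ are at most $N^Cf_w$, we get $\Var U_1=\tau^T\cI\tau+\sum_js_j^2$ up to an error of the stated size.

The fourth term contains the full partition function. Here we must exclude configurations in which many surplus units switch on together. The norm bound in (D3) gives $|\sum_jn_jw_j|^2\le Cp\sum_jn_j$ for $n_j\in\{0,1,2\}$. Also $e^{E_\vartheta-E_{\vartheta_*}}\le2$. Expanding the product and using Eq.~\ref{eq:moments},
\[
\av{e^{2U}}\le4\sum_{n\in\{0,1,2\}^M}\prod_j\big(2Ne^{Cp}/\sqrt K\big)^{n_j}\le4(1+K^{-0.4})^M\le5\,.
\]
The difference $e^U-e^{\tilde U}$ and its first two derivatives are bounded by $N^Ce^U$. By Eq.~\ref{eq:tail} they vanish outside a set of probability $MK^{-19}$. Since $\av{e^{\tilde U}}=1+o(1)$, the Cauchy--Schwarz inequality shows that the fourth term is negligible. This proves Eq.~\ref{eq:expansion}.

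Finally, $D_{\rm KL}(\pi\|q_\theta)=\log\av{e^U}-\av U$, and $0\le K\av{U-\tilde U}\le\sqrt K\sum_js_j\av{f_{w_j}-g_{w_j}}$ is negligible. So Eq.~\ref{eq:KL} follows from the estimates of the third and fourth terms.
\end{proof}

From now on we work on the high-probability events established above.

\subsection{Loss and Index}
Consider a dilute critical point. The $\tau$-equation of Eq.~\ref{eq:expansion}, together with $\cI\succeq N^{-A}I$, gives $|\tau|\le N^C$. So $R'$, $R$ and the derivatives of $R$ are negligible there. Up to negligible errors, the critical point equations and the Hessian are then
\begin{equation}\label{eq:critical}
\tau=\cI^{-1}Y\,,\qquad s_j=X(w_j)\,,\qquad\nabla X(w_j)=0\,,
\end{equation}
\begin{equation}\label{eq:block}
\nabla^2\cL=\mathcal B:=(-\cI)\oplus(-I_M)\oplus\bigoplus_js_j\nabla^2X(w_j)\,.
\end{equation}
Substituting Eq.~\ref{eq:critical} into Lemma~\ref{lem:expansion} gives the first two formulas of part (a).

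The index of $L$ is the number of positive eigenvalues of $\nabla^2\cL$. Conjugate the $j$-th block by $(s_j\chi_{2w_j})^{-1/2}$, which turns it into $H(w_j)$ and keeps the error negligible. By Weyl's inequality, the index lies between the total numbers of eigenvalues of the $H(w_j)$ above $1$ and above $-1$. Eq.~\ref{eq:count} gives the index formula. At a local minimum no $H(w_j)$ has an eigenvalue above $1$, so $\iota(u_j)=o(1)$ for every $j$. This proves (a).

\subsection{Counting Critical Points}
\emph{Upper bound.} Use the relaxed versions of $\Omega$ and the windows to define $\cA_t$. For each $j$, consider the vectors $w_j$ which occur in the critical points being counted, and choose a maximal $r/3$-separated subset $\mathcal C_j$. Two critical points with the same nearest elements in every $\mathcal C_j$ have $\max_j|w_j-w_j'|<r$. Hence $\mathcal N\le\prod_j\#\mathcal C_j$.

For $w\in\mathcal C_j$, let $H^\sharp$ be obtained from $H(w)$ by replacing each eigenvalue $\lambda$ with $\max(|\lambda|,N^{-8})$. Consider the ellipsoid
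\[
\big\{w+\chi_{2w}^{-1/2}y:\ |H^\sharp y|\le(1-1/N)\varepsilon\big\}\,.
\]
Its diameter is at most $N^9\varepsilon<r/6$, so these ellipsoids are disjoint. By Eqs.~\ref{eq:critical} and \ref{eq:derivs}, on the ellipsoid we have $|\zeta|\le(1-1/N)\varepsilon+N^C\varepsilon^2\le\varepsilon$, and $X$ varies by at most $N^C\varepsilon$. So the ellipsoid lies in $\cA_{t_j}$. Its volume is $\nu_{t_j}e^{o(N)}$, by Eq.~\ref{eq:det} and Lemma~\ref{lem:tilt}(iii). Proposition~\ref{prop:volume} and Eq.~\ref{eq:volume} give $\#\mathcal C_j\le e^{N\Sigma_p(t_j)+o(N)}$, uniformly in $j$.

\emph{Lower bound.} Now use the tightened versions. Let $w\in\cA_t$ be good. On the ball of radius $3r$ about $w$, the map $w'\mapsto\chi_{2w}^{-1/2}\nabla X(w')$ has derivative $H(w)\chi_{2w}^{1/2}\big(I+O(N^Cr)\big)$. For large $a$ it is therefore injective, with Jacobian $(1+o(1))|\det H(w)|(\det\chi_{2w})^{1/2}$. It sends the part of $\cA_t$ in this ball into $B_{(1+1/N)\varepsilon}$. So that part has volume at most $\nu_te^{o(N)}$.

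Choose a maximal family of admissible tuples which is $3r$-separated in the distance $\max_j|w_j-w_j'|$. By the last estimate and Proposition~\ref{prop:volume}, its size is at least
\begin{equation}\label{eq:lower}
\frac12\prod_j\frac{V_{t_j}}{\nu_{t_j}e^{o(N)}}=\exp\Big(N\sum_j\Sigma_p(t_j)-o(NM)\Big)\,.
\end{equation}
For a tuple in the family, let $\xi_0$ be the point with these weights, with $\tau=\cI^{-1}Y$ and with $s_j=X(w_j)$. Let $\mathcal B$ be the matrix of Eq.~\ref{eq:block} at $\xi_0$. The ball of radius $r$ about $\xi_0$ lies in the domain of Lemma~\ref{lem:expansion}. Goodness and Eq.~\ref{eq:derivs} give
\[
\|\mathcal B^{-1}\|\le N^C\,,\qquad|\nabla\cL(\xi_0)|\le N^C\varepsilon\,,\qquad\sup_{|\xi-\xi_0|\le r}\|\nabla^2\cL(\xi)-\mathcal B\|\le N^Cr\,.
\]
For large $a$, the map $\xi\mapsto\xi-\mathcal B^{-1}\nabla\cL(\xi)$ is thus a contraction of this ball into itself. Its fixed point is a non-degenerate critical point of $\cL$, whose Hessian has the same signature as $\mathcal B$.

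At the fixed point, $f_{w_j}(x_k)\le2K^{0.004}$ for all $j,k$. So it is a critical point of $L$ itself, and it satisfies (D2). Condition (D1) follows from $|\tau|\le N^C$. Conditions (D3) and $u_j\in I_{t_j}$ follow from the margins in the tightened sets and in the definition of admissibility. Different tuples give fixed points whose weights are at distance at least $r$, so Eq.~\ref{eq:lower} is a lower bound for $\mathcal N$. If all $t_j\ge2+\delta$, then $\mathcal B$ is negative definite, and each fixed point is a non-degenerate local minimum of $L$. This proves (b) and (c), and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Application: The Bipartite Sherrington--Kirkpatrick Model\label{sec:SK}}
In this section we show that the results apply when the data are generated by the model studied in \cite{hpg}, with an extensive hidden layer. Constants may now depend on the parameters $\alpha$ and $\beta$ below.

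\begin{proposition}\label{prop:SK}
Fix $\alpha,\beta>0$ with $\beta(1+\sqrt\alpha)<\frac14$. Let $1\le M_0\le\alpha N$, let the biases vanish, and let the $W_{il}$ be independent centered Gaussians of variance $\beta^2/N$. Then the teacher is $\max(\alpha,50)$-regular with probability tending to one.
\end{proposition}
For $M_0=\alpha N$, in the normalization of \cite{hpg}, the condition reads $\bar w(\alpha^{1/4}+\alpha^{-1/4})<\frac14$. This lies inside the paramagnetic phase $\bar w<1$. The loss is therefore glassy even though the data are not.

\begin{proof}
Split the sites into $11$ cells of nearly equal size, and put $\epsilon_0=N^{-0.4}$. With high probability, $\|W\|\le\frac14$ and $\max|W_{il}|\le\epsilon_0$, and on every cell $\sum_iW_{il}^2\ge c$ and $|\sum_iW_{il}W_{ik}|\le\epsilon_0$ for all $k\ne l$. Spin-flip symmetry gives $\av h=0$. Only the Fisher information remains. Let
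\[
F(x)=b'\cdot x+\sum_k(\gamma_k'+W_k'\cdot x)\,T(W_k\cdot x)\,,\qquad T=\tanh\,,
\]
be the score in the direction $(W',b',\gamma')$, and let $\sigma^2=\Var F$. It suffices to show that this direction has norm at most $N^{22}\sigma$. Let $l$ maximize $|\gamma_l'|+|W_l'|$.

\emph{Choice of a configuration.} Let $x^E$ be $x$ with the spins in $E$ flipped, where $E$ has at most $11$ sites. The ratio $\pi(x^E)/\pi(x)=\av{\exp(-2\sum_{i\in E}x_i(Wh)_i)\,|\,x}$ has bounded second moment, because the fields $(Wh)_i$ are centered and sub-Gaussian. By the Cauchy--Schwarz inequality, $\av{|F(x^E)-\av F|}\le C\sigma$. So, with $\pi$-probability $1-o(1)$,
\begin{equation}\label{eq:flat}
|F(x^E)-\av F|\le N^{12}\sigma\qquad\text{for all such }E\,.
\end{equation}
Since $T^{(n)}(y)\sim-2(-2)^ne^{-2y}$ as $y\to\infty$, there is a fixed unit interval on which $T^{(9)}$ and $11(T^{(10)})^2-10\,T^{(9)}T^{(11)}$ are bounded away from zero. Given $h$, the variable $W_l\cdot x$ is a sum of independent terms of size at most $\epsilon_0$. With probability at least $\frac12$ over $h$, its conditional mean is bounded and its conditional variance lies in $[c,C]$. By the Berry--Esseen theorem it falls in the interval with probability at least $c$. Fix $x$ for which this and Eq.~\ref{eq:flat} both hold.

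\emph{Isolating one unit.} Put $y_k=W_k\cdot x$, $\Gamma_k=\gamma_k'+W_k'\cdot x$, $u_{ki}=-2x_iW_{ik}$ and $a_{ki}=-2x_iW'_{ik}$. Let $D=|\Gamma_l|+|a_l|$. Then $|\gamma_l'|+|W_l'|\le C\sqrt ND$, and so $|\Gamma_k|+|a_k|\le CND$ for all $k$.

Take unit vectors $v^1,\dots,v^n$ with disjoint supports, where $n\in\{10,11\}$. Contract the $n$-fold flip differences of $F$ at $x$ against $v^1\otimes\dots\otimes v^n$. By Eq.~\ref{eq:flat}, the result is at most $N^{18}\sigma$ in modulus. The linear term of $F$ drops out, and unit $k$ contributes exactly
\[
\Big[\Gamma_k\prod_m\mathsf L_m+\sum_m\mathsf M_m\prod_{m'\ne m}\mathsf L_{m'}\Big]T\,(y_k)\,,
\]
where the commuting operators $\mathsf L_m$ and $\mathsf M_m$ are
\begin{align*}
\mathsf L_mg(y)&=\sum_iv_i^m\big(g(y+u_{ki})-g(y)\big)=(v^m\!\cdot u_k)\,g'(y)+O\big(\epsilon_0\|g''\|_\infty\big)\,,\\
\mathsf M_mg(y)&=\sum_iv_i^ma_{ki}\,g(y+u_{ki})=(v^m\!\cdot a_k)\,g(y)+O\big(\epsilon_0|a_k|\,\|g'\|_\infty\big)\,.
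\end{align*}
They commute with differentiation, and all derivatives of $T$ are bounded. We will always take at least $n-1$ of the $v^m$ to be normalized restrictions of $u_l$ to cells. For these, $v^m\cdot u_k=O(\epsilon_0)$ when $k\ne l$. So the units $k\ne l$ contribute $O(N^2\epsilon_0^{n-2}D)=o(D)$ in total. With $\mu_m=v^m\cdot u_l$, we conclude that
\begin{equation}\label{eq:isolate}
\Gamma_l\,T^{(n)}(y_l)\prod_m\mu_m+T^{(n-1)}(y_l)\sum_m(v^m\!\cdot a_l)\prod_{m'\ne m}\mu_{m'}=O(\mathsf e)\,,\qquad\mathsf e=N^{18}\sigma+o(D)\,.
\end{equation}
For a normalized restriction, $\mu_m\in[c,C]$.

First take $n=10$, with $v^1$ any unit vector orthogonal to $u_l$ and supported on two cells. Then $\mu_1=0$, and Eq.~\ref{eq:isolate} gives $v^1\cdot a_l=O(\mathsf e)$. So on any two cells $a_l$ is within $O(\mathsf e)$ of a multiple of $u_l$, and hence $a_l=\lambda u_l+O(\mathsf e)$ for a scalar $\lambda$. Next take all the $v^m$ to be normalized restrictions. This gives $\Gamma_lT^{(n)}(y_l)+n\lambda T^{(n-1)}(y_l)=O(\mathsf e)$ for $n=10,11$. By the choice of $y_l$, this linear system has determinant bounded away from zero. Thus $\Gamma_l$ and $\lambda$ are $O(\mathsf e)$, so $D=O(\mathsf e)$ and $D=O(N^{18}\sigma)$.

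It follows that $|\gamma_k'|+|W_k'|\le N^{19}\sigma$ for all $k$. Eq.~\ref{eq:flat} for single flips now gives $|b_i'|\le CN^{20.5}\sigma$. The direction therefore has norm at most $N^{22}\sigma$.
\end{proof}

\section{Conclusion\label{sec:conclusion}}
We have considered an overparametrized RBM trained on sufficiently many samples of a regular teacher, and have shown that the dilute region of its exact loss is a spin glass. Each surplus unit has the complexity, the threshold and the index law of a spherical $p$-spin model with large $p$, and the partition function couples the units only negligibly. For these data and in this region, this answers the question of \cite{hpg}. The picture of \cite{dauphin,choromanska} holds there in that high critical points are saddles and the most numerous minima lie at a threshold. However, on the natural scale $NM/K$ those minima are not close to the global minimum.

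Several problems remain. The exponent in the condition $K\ge N^{\Lambda^2}$ is large, and we have not tried to reduce it. When $K$ is comparable to the number of parameters, the surplus units may interact strongly. We also have no matching upper bound outside the dilute region, where units may cancel one another or memorize individual samples. In particular, we do not know whether the deepest dilute minima are globally optimal to leading order. Lastly, our control of the tilted teacher requires weak coupling. It would be interesting to know whether the same complexity appears when the teacher is in its own spin glass phase.

\begin{thebibliography}{99}
\bibitem{fyodorov} Y.~V. Fyodorov, \emph{Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices}, Phys. Rev. Lett. 92 (2004) 240601.
\bibitem{braydean} A.~J. Bray and D.~S. Dean, \emph{Statistics of critical points of Gaussian fields on large-dimensional spaces}, Phys. Rev. Lett. 98 (2007) 150201.
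\bibitem{dauphin} Y.~N. Dauphin, R.~Pascanu, C.~Gulcehre, K.~Cho, S.~Ganguli and Y.~Bengio, \emph{Identifying and attacking the saddle point problem in high-dimensional non-convex optimization}, NIPS 2014.
\bibitem{choromanska} A.~Choromanska, M.~Henaff, M.~Mathieu, G.~Ben Arous and Y.~LeCun, \emph{The loss surfaces of multilayer networks}, AISTATS 2015.
\bibitem{abc} A.~Auffinger, G.~Ben Arous and J.~\v{C}ern\'y, \emph{Random matrices and complexity of spin glasses}, Comm. Pure Appl. Math. 66 (2013) 165.
\bibitem{subag} E.~Subag, \emph{The complexity of spherical $p$-spin models: a second moment approach}, Ann. Probab. 45 (2017) 3385.
\bibitem{mbb} A.~Maillard, G.~Ben Arous and G.~Biroli, \emph{Landscape complexity for the empirical risk of generalized linear models}, arXiv:1912.02143.
\bibitem{ams} K.~Asgari, A.~Montanari and B.~Saeed, \emph{Local minima of the empirical risk in high dimension: general theorems and convex examples}, arXiv:2502.01953.
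\bibitem{ms} A.~Montanari and B.~Saeed, \emph{Topological trivialization in non-convex empirical risk minimization}, arXiv:2602.14969.
\bibitem{mbb2} A.~Maillard, T.~Bonnaire and G.~Biroli, \emph{Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval}, arXiv:2602.17779.
\bibitem{mei} S.~Mei, Y.~Bai and A.~Montanari, \emph{The landscape of empirical risk for nonconvex losses}, Ann. Statist. 46 (2018) 2747.
\bibitem{hpg} G.~S. Hartnett, E.~Parker and E.~Geist, \emph{Replica symmetry breaking in bipartite spin glasses and neural networks}, arXiv:1803.06442.
\bibitem{cim} H.-B. Chen, V.~Issa and J.-C. Mourrat, \emph{Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636.
\bibitem{bm} J.~Boursier and J.-C. Mourrat, \emph{Free energy of non-convex multi-species Ising spin glasses with external fields}, arXiv:2610.18350.
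\bibitem{decelle} A.~Decelle and C.~Furtlehner, \emph{Restricted Boltzmann machine, recent advances and mean-field theory}, arXiv:2011.11307.
\bibitem{seigal} A.~Seigal and G.~Mont\'ufar, \emph{Mixtures and products in two graphical models}, J. Algebr. Stat. 9 (2018) 1.
\bibitem{montufar} G.~Mont\'ufar, \emph{Restricted Boltzmann machines: introduction and review}, arXiv:1806.07066.
\bibitem{hartigan} J.~A. Hartigan, \emph{A failure of likelihood asymptotics for normal mixtures}, Proc. Berkeley Conference in Honor of J.~Neyman and J.~Kiefer, vol.~II (1985) 807.
\bibitem{liushao} X.~Liu and Y.~Shao, \emph{Asymptotics for the likelihood ratio test in a two-component normal mixture model}, J. Statist. Plann. Inference 123 (2004) 61.
\bibitem{fukumizu} K.~Fukumizu, \emph{Likelihood ratio of unidentifiable models and multilayer neural networks}, Ann. Statist. 31 (2003) 833.
\bibitem{leroux} N.~Le Roux and Y.~Bengio, \emph{Representational power of restricted Boltzmann machines and deep belief networks}, Neural Comput. 20 (2008) 1631.
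\bibitem{ekz} R.~Eldan, F.~Koehler and O.~Zeitouni, \emph{A spectral condition for spectral gap: fast mixing in high-temperature Ising models}, arXiv:2007.08200.
\bibitem{bbvh} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel, \emph{Matrix concentration inequalities and free probability}, arXiv:2108.06312.
\bibitem{bs} Z.~Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer (2010).
\end{thebibliography}

\end{document}
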